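# Last-iterate analysis of the non-Euclidean proximal alternating predictor corrector algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Non-Euclidean Proximal Alternating Predictor Corrector (NEPAPC) algorithm of Cohen, Sabach and Teboulle comes with a rate only for its ergodic sequence, and its convergence theorem uses a condition that the Kullback-Leibler distance violates. We study the iterates themselves, leaving the algorithm and its constant step-sizes unchanged. If the smooth term is strongly convex, we prove that the last iterate is an $O(1/N)$-saddle-point for every admissible proximal distance. Under a curvature condition of order $r\ge 2$ at the solution, the primal iterates converge at the rate $O(N^{-1/r})$, and this exponent is optimal for the algorithm. For a merely convex smooth term and strict step-size inequalities, we bound the error of the last iterate in terms of the ergodic errors. In that setting we also prove that the primal iterates converge for every admissible distance if a restricted primal objective grows quadratically. Without any growth condition, we prove convergence to a saddle-point under two continuity conditions on the distance, both satisfied by the Kullback-Leibler distance. We apply the results to multiclass classification.

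**2010 Mathematics Subject Classification:** 90C25, 65K05.

**Keywords:** saddle-point problem, proximal distance, Bregman distance, primal-dual algorithm, last iterate, convergence rate.

## 1 Introduction

This paper deals with the convex-concave model

$$\text{(M)}\qquad \min_{u\in\mathbb U}\max_{v\in\mathbb V}\{K(u,v):=f(u)+\langle u,\mathcal Av\rangle-g(v)\},$$

where $f$ is smooth, $g$ may be nonsmooth, the spaces are finite dimensional, and a saddle-point exists (see Section 2). The PAPC algorithm [7] (see also [12]) solves (M) with one gradient of $f$ and one proximal step on $g$ per iteration. Cohen, Sabach and Teboulle [5] introduced NEPAPC, in which the proximal step uses a proximal distance in the sense of [1]. They proved an $O(1/N)$ rate for the ergodic sequence, and convergence of the main sequence under two further conditions on the distance. One of these conditions fails for the Kullback-Leibler (KL) distance used in their application (see Remark 4.1). They left guarantees on the speed of the main sequence as a question for future research.

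Related work on non-Euclidean methods falls into three groups.

(i) *Ergodic rates* are available for many Bregman primal-dual schemes; see [4, 9].

(ii) *Convergence of the iterates* is delicate when the solutions lie on the boundary of the domain of the distance. For Bregman proximal augmented Lagrangian methods, Laude [10] proves it when there is an interior solution, and otherwise obtains ergodic and dual subsequential results. Orabona [18] settles the boundary case for optimistic multiplicative weights on smooth problems over simplices.

(iii) *Rates for the last iterate* depend on the boundary behavior of the kernel [2], require growth in both variables [14], or concern a particular distance, such as the Euclidean one [13] or the entropy in matrix games [21, 17]. For optimistic multiplicative weights, no rate holds uniformly over all games [3].

To our knowledge, no last-iterate rate was known for NEPAPC that covers every proximal distance and needs no curvature in the dual variable. We establish three main results.

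- If $f$ has curvature of order $r\geq2$ and modulus $\mu$ at a solution $u^*$, then
$$\|u^N-u^*\|\le 12\left(\frac{4\Gamma_0}{\mu N}\right)^{1/r},$$
where $\Gamma_0$ is the constant in the ergodic bound of [5] (Theorem 4.1). For strongly convex $f$, the $O(1/N)$-saddle-point guarantee of [5] therefore holds without averaging.
- For every convex $f$ and primal step-size $\tau<1/L$, the error of the last iterate is bounded explicitly in terms of the ergodic errors (Theorem 4.2). This gives polynomial rates when the primal solution is unique and a restricted primal objective has growth of order less than two.
- Let the dual step-size inequality be strict. If a restricted primal objective grows quadratically, the primal iterates converge with neither of the two conditions of [5]. Without growth, the condition that excludes KL can be replaced by upper semicontinuity, which is strictly weaker for Bregman distances (Theorem 4.3).

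The rates come from a maximal inequality (Lemma 4.2). Its starting point is the idea of comparing averages over final segments of the trajectory by using past iterates as test points, as Shamir and Zhang [20] did for minimization. For (M), the coupling produces an additional term, which we control using the primal sequence alone.

Our results concern NEPAPC as it stands. For strongly convex $f$, other methods with varying step-sizes tuned to $\mu$ are faster [4]. We do not settle whether NEPAPC converges when neither growth nor any continuity of the distance is assumed.

Sections 2 and 3 recall the model and the algorithm. Section 4 contains the analysis and two lower bounds, and Section 5 an application.

**Notations.** Norms are Euclidean, and $\|\mathcal A\|$ is the operator norm. For a convex function $h$ that is differentiable at $y$, we write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The gradient in the first variable is denoted by $\nabla_1$.

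## 2 The Model and Preliminaries

Throughout, $\mathbb U$ and $\mathbb V$ are nonzero Euclidean spaces and $\mathcal A:\mathbb V\to\mathbb U$ is linear. The function $f:\mathbb U\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, and $g:\mathbb V\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc) and convex. We assume that $K$ has a saddle-point.

Let $p(u)=\sup_vK(u,v)$ and $d(v)=\inf_uK(u,v)$ be the primal and dual objectives. Denote their optimal sets by $S_p$ and $S_d$, and their common optimal value by $K^*$. The set of saddle-points is $S_p\times S_d$, and every saddle-point $(u^*,v^*)$ satisfies $\nabla f(u^*)+\mathcal Av^*=0$.

For $z=(x,y)$ and $w=(u,v)$ in $\mathbb U\times\operatorname{dom}g$, put $\Lambda(z,w)=K(x,v)-K(u,y)$.

**Definition 2.1** ([5, Definition 2.1])**.** A point $z\in\mathbb U\times\operatorname{dom}g$ is an *$\varepsilon$-saddle-point* if $\Lambda(z,w)\le\varepsilon$ for all $w\in S_p\times S_d$.

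We use two standard consequences of smoothness (see [15, Theorem 2.1.5]). The map $I-\tau\nabla f$ is nonexpansive for $0<\tau\le1/L$, and

$$\frac1{2L}\|\nabla f(u)-\nabla f(u')\|^2\le D_f(u,u')\le\frac L2\|u-u'\|^2,\qquad\forall\,u,u'\in\mathbb U.\tag{2.1}$$

We also need an elementary estimate. Zou [22] uses the same summation by parts to study best iterates in matrix games.

**Lemma 2.1.** *Let $z^j,\dots,z^N\in\mathbb U$ and $y^k=\sum_{i=j}^kz^i$. Then*

$$\sum_{k=j}^N\|z^k\|^2\le\max_{j\le k\le N}\|y^k\|\cdot\Big(\|z^N\|+\sum_{k=j+1}^N\|z^k-z^{k-1}\|\Big).$$

*Proof.* The left-hand side equals $\langle y^N,z^N\rangle-\sum_{k=j+1}^N\langle y^{k-1},z^k-z^{k-1}\rangle$. □

## 3 Proximal Distances and the NEPAPC Algorithm

We work with the class of distances used in [5, Definitions 3.2 and 3.3].

**Definition 3.1** (Proximal and induced proximal distances)**.** Let $C\subseteq\mathbb V$ be open and convex, and let $S\subseteq\overline C$ be convex with $C\cap S\ne\emptyset$. For $\mathcal D,\mathcal R:\mathbb V\times C\to(-\infty,\infty]$, we write $(\mathcal D,\mathcal R)\in\mathcal F^1(C,S)$ if the following hold.

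(a) For each $y\in C$, the function $\mathcal D(\cdot,y)$ is proper, lsc, convex and essentially smooth, and the interior of its domain is $C$.

(b) For all $x\in S$ and $y,z\in C\cap S$, we have $\mathcal D(x,y)\ge0=\mathcal D(y,y)$, $\frac12\|x-y\|^2\le\mathcal R(x,y)<\infty$, and

$$\langle\nabla_1\mathcal D(z,y),x-z\rangle\le\mathcal R(x,y)-\mathcal R(x,z)-\tfrac12\|z-y\|^2.\tag{3.1}$$

The main example is $\mathcal D=\mathcal R=D_h$, where $h$ is a Legendre function that is finite and $1$-strongly convex on $S$.

**Assumption A.** We have $(\mathcal D,\mathcal R)\in\mathcal F^1(C,S)$ with $S=\operatorname{dom}g$. For the step-size $\sigma$ below, the function $g+\langle z,\cdot\rangle+\sigma^{-1}\mathcal D(\cdot,y)$ attains its minimum for all $z\in\mathbb V$ and $y\in C\cap S$.

**Algorithm 1** (NEPAPC [5])

**Initialization.** Choose $\tau,\sigma>0$ with $\tau L\le1$ and $\sigma\tau\|\mathcal A\|^2\le1$, and choose $u^0\in\mathbb U$ and $v^0\in C\cap S$.

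**General step.** For $k\ge1$, set

$$\begin{aligned}
p^k&=u^{k-1}-\tau(\nabla f(u^{k-1})+\mathcal Av^{k-1}),\\
v^k&\in\operatorname{argmin}_v\{g(v)-\langle\mathcal A^Tp^k,v\rangle+\sigma^{-1}\mathcal D(v,v^{k-1})\},\\
u^k&=u^{k-1}-\tau(\nabla f(u^{k-1})+\mathcal Av^k).
\end{aligned}\tag{3.2}$$

We call $w^k=(u^k,v^k)$ the *main sequence* and $\overline w^N=(\overline u^N,\overline v^N)=\frac1N\sum_{k=1}^Nw^k$ the *ergodic sequence*. Define

$$\hat{\mathcal R}(x,y)=\mathcal R(x,y)-\frac{\sigma\tau}2\|\mathcal A(x-y)\|^2,\qquad
\Gamma((u,v),(u',v'))=\frac1{2\tau}\|u-u'\|^2+\frac1\sigma\hat{\mathcal R}(v,v').$$

For $x\in S$ and $y,z\in C\cap S$ we have

$$\hat{\mathcal R}(x,y)\ge\frac{1-\sigma\tau\|\mathcal A\|^2}2\|x-y\|^2\ge0,\qquad \hat{\mathcal R}(z,z)\le\hat{\mathcal R}(z,y).\tag{3.3}$$

The last inequality follows from (3.1) with $x=z$.

We take the following facts from [5, Proposition 4.1, Lemma 4.1(i) and Theorem 4.1].

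**Proposition 3.1.** *Suppose that Assumption A holds. Then $v^k\in C\cap S$ for all $k$. Moreover, for all $w=(u,v)\in\mathbb U\times S$ and $k,N\ge1$,*

$$K(u^k,v)-K(u^k,v^k)\le\frac1\sigma\big(\hat{\mathcal R}(v,v^{k-1})-\hat{\mathcal R}(v,v^k)\big),\tag{3.4}$$

$$\Lambda(\overline w^N,w)\le\frac1N\Gamma(w,w^0).\tag{3.5}$$

## 4 Analysis of the Main Sequence

Throughout this section, Assumption A holds, $\{w^k\}$ is generated by Algorithm 1, and $w^*=(u^*,v^*)$ is an arbitrary saddle-point. We set

$$a_k=\|u^k-u^*\|^2,\quad\delta_k=\|u^k-u^{k-1}\|^2,\quad G_k=K^*-K(u^*,v^k)\ge0,\quad\Gamma_k=\Gamma(w^*,w^k),$$

$$\psi_k=2\tau\big(K^*-K(u^k,v^k)\big),\qquad e_k=\psi_k+a_{k-1}-a_k.$$

We measure the error of the last iterate by

$$\mathcal E_N:=\|u^N-u^*\|^2+2\tau\big(K^*-K(u^*,v^N)\big).$$

Since $K(u^N,v^*)-K^*=D_f(u^N,u^*)\le a_N/(2\tau)$, we have

$$\|u^N-u^*\|^2\le\mathcal E_N,\qquad\Lambda(w^N,w^*)\le\frac{\mathcal E_N}{2\tau}.\tag{4.1}$$

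### 4.1 A Maximal Inequality

We first record the one-step relations on which the analysis rests.

**Lemma 4.1.** *The following hold for all $j,k\ge1$.*

*(i) With $s_k:=\delta_k-2\tau D_f(u^k,u^{k-1})\ge(1-\tau L)\delta_k\ge0$,*

$$e_k=2\tau G_k+2\tau D_f(u^*,u^{k-1})+s_k.\tag{4.2}$$

*(ii) $0\le e_k\le2\tau(\Gamma_{k-1}-\Gamma_k)$. Hence $\{\Gamma_k\}$ converges, and*

$$a_N+\sum_{k=1}^Ne_k\le2\tau\Gamma_0,\qquad\forall\,N\ge0.\tag{4.3}$$

*(iii) We have*

$$\psi_k-\psi_j+\|u^k-u^j\|^2-\|u^k-u^{j-1}\|^2\le2\tau\big(K(u^k,v^j)-K(u^k,v^k)\big).\tag{4.4}$$

*(iv) $\tau\|\mathcal A(v^k-v^*)\|\le\sqrt{a_{k-1}}+\sqrt{a_k}$.*

*Proof.* By (3.2), $\mathcal Av^j=-\nabla f(u^{j-1})-(u^j-u^{j-1})/\tau$. Thus, for every $u\in\mathbb U$,

$$\begin{aligned}
2\tau\big(K(u,v^j)-K(u^j,v^j)\big)&=2\tau\big(D_f(u,u^{j-1})-D_f(u^j,u^{j-1})\big)-2\langle u^j-u^{j-1},u-u^j\rangle\\
&=\|u-u^j\|^2-\|u-u^{j-1}\|^2+2\tau D_f(u,u^{j-1})+s_j.
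\end{aligned}$$

The bound on $s_j$ follows from (2.1). Taking $u=u^*$ gives (i). Taking $u=u^k$, dropping the last two terms and adding $\psi_k-\psi_j$ to both sides gives (iii).

Since $K^*\le K(u^k,v^*)$, inequality (3.4) yields
$$\psi_k\le\frac{2\tau}\sigma\big(\hat{\mathcal R}(v^*,v^{k-1})-\hat{\mathcal R}(v^*,v^k)\big).$$
This is the upper bound in (ii), and the lower bound follows from (i). Summing and using $2\tau\Gamma_N\ge a_N$ gives (4.3).

Finally,
$$\tau\mathcal A(v^k-v^*)=(I-\tau\nabla f)(u^{k-1})-(I-\tau\nabla f)(u^*)-(u^k-u^*),$$
so (iv) follows from nonexpansiveness. □

Now fix $N\ge1$. For $1\le m\le N$, define the following quantities for the last $m$ steps:

$$W_m=a_N+\sum_{k=N-m+1}^Ne_k,\qquad T_m=\sum_{k=N-m}^Na_k,\qquad B_m=W_m+a_{N-m}.$$

Their dependence on $N$ is suppressed. By Lemma 4.1,

$$\mathcal E_N\le W_1\le W_2\le\dots\le W_N\le2\tau\Gamma_0,\qquad B_N\le4\tau\Gamma_0.\tag{4.5}$$

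The next lemma is the key estimate. It needs no assumption beyond those of the ergodic theory.

**Lemma 4.2** (Maximal inequality)**.** *For all integers $1\le n\le M\le N$,*

$$W_n\le\frac{2n}MB_M+14\max_{n\le m\le M}\frac{T_m}{m+1}.\tag{4.6}$$

*Proof.* Denote the maximum by $H$, and put

$$\Psi_m=\frac1m\sum_{k=N-m+1}^N\psi_k=\frac{W_m-a_{N-m}}m,\qquad Q_m=\sum_{k=N-m}^N\|u^k-u^{N-m}\|^2.$$

Let $1\le m<N$ and $j=N-m$. By (3.4) and (3.3),

$$\sum_{k=j}^N\big(K(u^k,v^j)-K(u^k,v^k)\big)\le\frac1\sigma\big(\hat{\mathcal R}(v^j,v^j)-\hat{\mathcal R}(v^j,v^N)\big)\le0,$$

where the term $k=j$ vanishes. Also, $\sum_{k=j}^N(\psi_k-\psi_j)=m(m+1)(\Psi_m-\Psi_{m+1})$. Summing (4.4) over $k=j,\dots,N$ therefore gives

$$\Psi_m-\Psi_{m+1}\le\frac{Q_{m+1}-Q_m}{m(m+1)}.$$

Let $n\le l\le M$. We sum over $m=l,\dots,M-1$ and drop the term $-Q_l/(l(l+1))$, which gives

$$\Psi_l\le\Psi_M+\frac{Q_M}{M(M+1)}+\sum_{m=l+1}^M\frac{2Q_m}{(m-1)m(m+1)}.\tag{4.7}$$

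We insert the bound $Q_m\le2T_m+2m\,a_{N-m}$ into (4.7). The terms containing $T_m$ contribute at most

$$H\Big(\frac2M+\sum_{m=l+1}^M\frac4{(m-1)m}\Big)\le\frac{4H}l.$$

The other terms contribute
$$\frac{2a_{N-M}}{M+1}+\sum_{m=l+1}^Mc_ma_{N-m},\qquad c_m=\frac4{m^2-1}.$$
The sum is empty if $l=M$. Otherwise, set $c_{M+1}:=0$ and use $a_{N-m}=T_m-T_{m-1}$ to obtain

$$\sum_{m=l+1}^Mc_ma_{N-m}\le\sum_{m=l+1}^M(c_m-c_{m+1})T_m\le H\Big((l+1)c_{l+1}+\sum_{m=l+1}^Mc_m\Big)\le\frac{8H}l.$$

Since $\Psi_M+2a_{N-M}/(M+1)\le B_M/M$, it follows that $\Psi_l\le B_M/M+12H/l$. Equivalently,

$$W_l\le a_{N-l}+\frac lMB_M+12H,\qquad n\le l\le M.\tag{4.8}$$

If $2n>M$, then (4.6) follows from $W_n\le W_M\le B_M$. If $2n\le M$, some $l\in\{n,\dots,2n\}$ satisfies $a_{N-l}\le T_{2n}/(n+1)\le2H$. Then (4.6) follows from $W_n\le W_l$ and (4.8). □

When the averages in (4.6) can in turn be bounded through $W_m$, they can be absorbed into the left-hand side.

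**Lemma 4.3.** *Let $1\le M\le N$, $\gamma\in(0,1]$ and $\theta\ge0$. Suppose that*

$$\frac{T_m}{m+1}\le\theta^2+\frac{W_m}{\gamma m},\qquad m=1,\dots,M.\tag{4.9}$$

*Then $\mathcal E_N\le\dfrac{116B_M}{\gamma M}+28\theta^2$.*

*Proof.* Let $n=\lceil28/\gamma\rceil\le29/\gamma$. If $n>M$, then $\mathcal E_N\le B_M\le nB_M/M$, which suffices.

Otherwise, let $\omega=\max_{n\le m\le M}W_m/m$. Apply Lemma 4.2 with a maximizing index in place of $n$, and use (4.9). This gives

$$\omega\le\frac{2B_M}M+\frac{14}n\Big(\theta^2+\frac\omega\gamma\Big)\le\frac{2B_M}M+\frac{14\theta^2}n+\frac\omega2.$$

Hence $\mathcal E_N\le W_n\le n\omega\le4nB_M/M+28\theta^2$. □

### 4.2 Rates of Convergence

We can now prove the first main result.

**Theorem 4.1** (Rate of the main sequence under curvature)**.** *Suppose that Assumption A holds and that, for some $\mu>0$ and $r\ge2$,*

$$D_f(u^*,u)\ge\frac\mu2\|u-u^*\|^r\qquad\text{whenever }\|u-u^*\|^2\le2\tau\Gamma_0.\tag{4.10}$$

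*Then, for every $N\ge1$,*

$$\mathcal E_N\le144\left(\frac{4\Gamma_0}{\mu N}\right)^{2/r}.\tag{4.11}$$

*Moreover, $\mathcal E_N=o(N^{-2/r})$ as $N\to\infty$.*

*Proof.* Let $1\le M\le N$ and $\theta=(B_M/(\tau\mu M))^{1/r}$. We claim that $\mathcal E_N\le144\theta^2$. By (4.5), we may assume that $0<\theta^2\le2\tau\Gamma_0$.

Set $\gamma=\tau\mu\theta^{r-2}$. Comparing (4.10) with (2.1) at a point at distance $\theta$ from $u^*$ shows that $\gamma\le\tau L\le1$. By (4.3), condition (4.10) applies to every iterate. Since $t^r\ge\theta^{r-2}(t^2-\theta^2)$ for all $t\ge0$, identity (4.2) gives

$$e_k\ge\tau\mu\,a_{k-1}^{r/2}\ge\gamma(a_{k-1}-\theta^2).$$

Together with $a_N\ge\gamma a_N$, this yields $W_m\ge\gamma(T_m-m\theta^2)$, so (4.9) holds. As $B_M/(\gamma M)=\theta^2$, Lemma 4.3 proves the claim.

The choice $M=N$, with (4.5), gives (4.11). In particular, $a_k\to0$. For $M=\lceil N/2\rceil$ we then have
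$$B_M=a_N+a_{N-M}+\sum_{k=N-M+1}^Ne_k\to0,$$
because $\{e_k\}$ is summable. The claim now gives the last assertion. □

The distance enters (4.11) only through $\Gamma_0$, and the algorithm does not need to know $\mu$ or $r$. For strongly convex $f$ we obtain the following counterpart of [5, Theorem 4.1].

**Corollary 4.1.** *Suppose that Assumption A holds and that $f$ is $\mu$-strongly convex. Then, for every $N\geq1$,*

$$\|u^N-u^*\|^2\le\frac{576\,\Gamma_0}{\mu N},$$

*and $w^N$ is an $\varepsilon$-saddle-point with $\varepsilon=288\,\Gamma_0/(\tau\mu N)$. In addition, $K^*-d(v^N)=o(1/N)$.*

*Proof.* Condition (4.10) holds with $r=2$, and $S_p=\{u^*\}$. Both $\mathcal Av$ and $g(v)$ are constant on $S_d$, so $\Lambda(w^N,\cdot)$ is constant on $S_p\times S_d$. The first two assertions follow from (4.1) and (4.11).

Strong convexity gives $d(v^N)\ge K(u^*,v^N)-\|\mathcal A(v^N-v^*)\|^2/(2\mu)$. By Lemma 4.1(iv) and Theorem 4.1,

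$$K^*-d(v^N)\le G_N+\frac{a_{N-1}+a_N}{\mu\tau^2}=o(1/N).\qquad\square$$

The second main result needs no curvature.

**Theorem 4.2** (From the ergodic sequence to the main sequence)**.** *Suppose that Assumption A holds and that $\tau<1/L$. Put*

$$Y_N=\|u^0-u^*\|+2\max_{1\le k\le N}k\,\|\overline u^k-u^*\|.$$

*Then, for every $N\ge1$,*

$$\mathcal E_N\le\frac{464\,\tau\Gamma_0}N+114\,Y_N\sqrt{\frac{\tau\Gamma_0}{(1-\tau L)N}}.\tag{4.12}$$

*Proof.* Let $\nu=1-\tau L$. By (4.2), $W_m\ge\nu\big(a_N+\sum_{k=N-m+1}^N\delta_k\big)$. Every sum $\sum_{i=j}^k(u^i-u^*)$ with $0\le j\le k\le N$ has norm at most $Y_N$. Lemma 2.1 and the Cauchy-Schwarz inequality therefore give $T_m\le Y_N\sqrt{(m+1)W_m/\nu}$. Hence, for each $\gamma\in(0,1]$,

$$\frac{T_m}{m+1}\le Y_N\sqrt{\frac{W_m}{\nu m}}\le\frac{\gamma Y_N^2}{4\nu}+\frac{W_m}{\gamma m}.$$

Lemma 4.3 with $M=N$ yields $\mathcal E_N\le\alpha/\gamma+\beta\gamma$, where $\alpha=464\tau\Gamma_0/N$ and $\beta=7Y_N^2/\nu$. The infimum of this expression over $\gamma\in(0,1]$ is at most $\alpha+2\sqrt{\alpha\beta}$. Since $464\cdot7<57^2$, we obtain (4.12). □

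To estimate $Y_N$ we use growth of the primal objective. Since $S$ may be unbounded, we state it for the restricted objective

$$p_\Omega(u)=\sup\{K(u,v):v\in S,\ \mathcal R(v,v^0)\le\Omega\}.$$

**Definition 4.1** (Primal growth)**.** Problem (M) has *primal growth of order $r\ge1$* if every point of $S_p$ has a neighborhood on which
$$p_\Omega(u)-K^*\ge\mu\operatorname{dist}(u,S_p)^r$$
for some $\mu,\Omega>0$.

Suppose that $\mathcal R(\cdot,v^0)$ is bounded on $S$, as it is for KL on a simplex. Then $p_\Omega=p$ for large $\Omega$, and this is the usual growth condition. In that case it holds with $r=1$ when $p$ is polyhedral [8], and with $r=2$ when $p$ is piecewise linear-quadratic [11].

The next lemma uses the classical argument of Opial [16] in its ergodic form [19].

**Lemma 4.4.** *The sequence $\{\overline u^N\}$ converges to a point $u^\infty\in S_p$, and $\langle u^k-u^\infty,u'-u^\infty\rangle\to0$ for every $u'\in S_p$. Under primal growth of order $r$, we have $\operatorname{dist}(\overline u^N,S_p)=O(N^{-1/r})$.*

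*Proof.* By (3.5) and $K(u^*,\overline v^N)\le K^*$,

$$K(\overline u^N,v)-K^*\le\frac1N\Big(\frac{a_0}{2\tau}+\frac1\sigma\mathcal R(v,v^0)\Big),\qquad\forall\,v\in S.\tag{4.13}$$

Thus all limit points of the bounded sequence $\{\overline u^N\}$ lie in $S_p$.

Let $u',u''\in S_p$. By Lemma 4.1(ii), the difference $\Gamma((u',v^*),w^k)-\Gamma((u'',v^*),w^k)$ converges. Hence $\langle u^k,u'-u''\rangle$ converges, and $\langle\overline u^N,u'-u''\rangle$ has the same limit. If $u'$ and $u''$ are limit points of $\{\overline u^N\}$, this forces $\|u'-u''\|^2=0$, which proves convergence. Taking $u''=u^\infty$ gives the second assertion.

For the last assertion, take the supremum in (4.13) over $\mathcal R(v,v^0)\le\Omega$ and apply the growth condition near $u^\infty$. □

**Corollary 4.2.** *Suppose that Assumption A holds, $\tau<1/L$, $S_p=\{u^*\}$, and (M) has primal growth of order $r\in[1,2)$. Then $\mathcal E_N=O(N^{1/2-1/r})$. In particular, $\|u^N-u^*\|=O(N^{-1/4})$ when $r=1$.*

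*Proof.* Lemma 4.4 gives $Y_N=O(N^{1-1/r})$. Now apply (4.12). □

We do not claim that the exponent in Corollary 4.2 is optimal.

### 4.3 Convergence to a Saddle-Point

Convergence of $\{w^k\}$ is proved in [5, Theorem 4.2(iii)] for $\tau<1/L$ and $\sigma\tau\|\mathcal A\|^2<1$, under two conditions. One is item (i) of Assumption B below. The other requires that any two sequences $\{x^n\},\{z^n\}\subseteq C\cap S$ with a common limit satisfy

$$\mathcal R(v,x^n)-\mathcal R(v,z^n)\to0,\qquad\forall\,v\in S.\tag{4.14}$$

We replace (4.14) by upper semicontinuity in the first variable.

**Assumption B.** Whenever $\{x^n\}\subseteq C\cap S$ converges to a point $x\in S$:

(i) $\mathcal R(x,x^n)\to0$;

(ii) $\limsup_n\mathcal R(x^n,y)\le\mathcal R(x,y)$ for every $y\in C\cap S$.

**Remark 4.1.** For $\mathcal R=D_h$, item (ii) says that $\limsup_n h(x^n)\le h(x)$, and this follows from (4.14). Indeed, applying (4.14) to pairs of subsequences shows that $\{D_h(v,x^n)\}$ is Cauchy for each $v\in S$. The projection of $\nabla h(x^n)$ onto $\operatorname{span}(S-S)$ is therefore bounded, and
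$$h(x^n)\le h(x)+\langle\nabla h(x^n),x^n-x\rangle\to h(x).$$

The converse fails. The KL distance on a simplex satisfies Assumption B. It violates (4.14), as seen by taking $v=(\frac12,\frac12)$, $x^n=(n^{-1},1-n^{-1})$ and $z^n=(n^{-2},1-n^{-2})$.

Some natural distances violate Assumption B(i) as well. For $h(v)=-\sqrt{1-\|v\|^2}$ on the unit disc and $\|x\|=1$, we have $D_h(x,y)=(1-\langle x,y\rangle)/\sqrt{1-\|y\|^2}$, which is unbounded near $x$. Items (i) and (ii) of the next theorem, and the rates above, still apply to such distances.

**Theorem 4.3.** *Suppose that Assumption A holds, $\tau\le1/L$ and $\sigma\tau\|\mathcal A\|^2<1$.*

*(i) The sequence $\{w^k\}$ is bounded, and every limit point of $\{v^k\}$ belongs to $S_d$.*

*(ii) If (M) has primal growth of order $2$, then $\{u^k\}$ converges to a point of $S_p$. Consequently, all limit points of $\{w^k\}$ are saddle-points.*

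*(iii) If Assumption B holds, then $\{w^k\}$ converges to a saddle-point.*

Item (i) parallels the dual subsequential result of [10, Section 4.2]. Item (iii) needs no growth condition.

*Proof.* Throughout the proof we take $u^*=u^\infty$, the point given by Lemma 4.4.

(i) Boundedness follows from $\Gamma_k\le\Gamma_0$ and (3.3). By (4.2), (4.3) and (2.1), the sequences $\{G_k\}$ and $\{\|\nabla f(u^k)-\nabla f(u^*)\|^2\}$ are summable. We have $s_k\le e_k$ and $D_f(u^k,u^{k-1})\le\|\nabla f(u^k)-\nabla f(u^{k-1})\|\sqrt{\delta_k}$. Therefore

$$\delta_k\le2e_k+4\tau^2\|\nabla f(u^k)-\nabla f(u^{k-1})\|^2,$$

and $\sum_k\delta_k<\infty$. It follows from (3.2) that $\nabla f(u^*)+\mathcal Av^k\to0$.

Let $v'$ be a limit point of $\{v^k\}$. Since $g$ is lsc and $G_k\to0$, we have $K(u^*,v')\ge K^*$. Since $\nabla f(u^*)+\mathcal Av'=0$, we also have $d(v')=K(u^*,v')$. Hence $v'\in S_d$.

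(ii) Let $P$ be the orthogonal projection onto $\operatorname{span}(S_p-u^*)$, and let $z^k=(I-P)(u^k-u^*)$. By Lemma 4.4, $P(u^k-u^*)\to0$ and

$$\Big\|\sum_{i=1}^kz^i\Big\|\le k\operatorname{dist}(\overline u^k,S_p)=O(\sqrt k).$$

Summability of $\{\delta_k\}$ implies $\sum_{k\le N}\sqrt{\delta_k}=o(\sqrt N)$. Lemma 2.1 then gives $\sum_{k=1}^N\|z^k\|^2=o(N)$, and so $\sum_{k=0}^Na_k=o(N)$.

Fix $\varepsilon\in(0,1)$. Lemma 4.2 with $M=N$ and $n=\lceil\varepsilon N\rceil$ gives

$$a_N\le\frac{8\tau\Gamma_0\lceil\varepsilon N\rceil}N+\frac{14}{\varepsilon N}\sum_{k=0}^Na_k.$$

Thus $\limsup_N a_N\le8\tau\Gamma_0\varepsilon$. Since $\varepsilon$ is arbitrary, $u^k\to u^*$.

(iii) Let $v'$ and $v''$ be limit points of $\{v^k\}$, and put $c=(1-\sigma\tau\|\mathcal A\|^2)/2>0$. By (i) and Lemma 4.1(ii), the difference $\hat{\mathcal R}(v',v^k)-\hat{\mathcal R}(v'',v^k)$ has a limit $\ell$. Along a subsequence converging to $v'$, Assumption B(i) and (3.3) give $\ell\le-c\|v'-v''\|^2$. By symmetry, $\ell\ge c\|v'-v''\|^2$.

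Hence $\{v^k\}$ converges to a point of $S_d$, which we now take as $v^*$. Then $\mathcal R(v^*,v^k)\to0$. As $\{\Gamma_k\}$ converges, $a_k\to\rho$ for some $\rho\ge0$. It remains to prove that $\rho=0$. We use a discrete analogue of the virial identity of mechanics.

Fix $j\ge1$. Put $z^k=u^k-u^*$ and $y^t=\sum_{k=j+1}^tz^k$, with $y^j=0$. For $t>j$, inequality (4.4) with $t$ in place of $j$ reads

$$\psi_k-e_t-2\langle z^k,z^t-z^{t-1}\rangle\le2\tau\big(K(u^k,v^t)-K(u^k,v^k)\big).$$

Sum this over $k=j+1,\dots,t$. Using $\sum_{k=j+1}^t\psi_k\ge a_t-a_j$ and (3.4) with $v=v^t$, we obtain

$$a_t-a_j-2\langle y^t,z^t-z^{t-1}\rangle\le te_t+\frac{2\tau}\sigma\mathcal R(v^t,v^j).$$

Since $y^t=y^{t-1}+z^t$, this is equivalent to

$$a_t-a_j+2\langle z^t,z^{t-1}\rangle\le te_t+2\big(\langle y^t,z^t\rangle-\langle y^{t-1},z^{t-1}\rangle\big)+\frac{2\tau}\sigma\mathcal R(v^t,v^j).\tag{4.15}$$

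We average (4.15) over $t=j+1,\dots,N$ and let $N\to\infty$. The left-hand side tends to $3\rho-a_j$, because $\delta_t\to0$. The average of $te_t$ tends to zero by Kronecker's lemma. The middle term telescopes to $2\langle y^N,z^N\rangle/(N-j)$, which tends to zero because $\overline u^N\to u^*$. Assumption B(ii) bounds the last term, and we get

$$3\rho-a_j\le\frac{2\tau}\sigma\mathcal R(v^*,v^j).$$

Letting $j\to\infty$ gives $2\rho\le0$, as required. □

### 4.4 Lower Bounds

The first example below shows that the exponent in (4.11) cannot be improved. The second shows that, for the entropy, $\Gamma_0$ alone does not control the primal gap of the last iterate. It uses the mechanism identified by Cai et al. [3] for optimistic multiplicative weights.

**Proposition 4.1.** *Let $\mathbb U=\mathbb V=\mathbb R$ and $\tau=L=1$.*

*(i) For every $r\ge2$ and $N\ge1$, there is an instance with the Euclidean distance, $\sigma=1$ and $\Gamma_0\le1/2$ that satisfies (4.10) with $\mu=2/r$ and has $|u^N-u^*|\ge\frac16N^{-1/r}$.*

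*(ii) For every $N\ge10$, there is an instance with linear $f$, an entropic distance and $\Gamma_0\le9$ for which $p(u^N)-K^*\ge1/4$. Only $f$ depends on $N$.*

*Proof.* (i) Let $f(u)=|u|^r/(r(r-1))$ on $[-1,1]$, extended by its tangent lines at $\pm1$. Then $f'$ is $1$-Lipschitz, and $D_f(0,u)=|u|^r/r$ on $[-1,1]$. Set
$$b=\tfrac16N^{-1/r},\qquad g=0,\qquad\mathcal A=\alpha:=4f'(b)\le\tfrac23,\qquad w^0=(b,-\tfrac12).$$
The saddle-point is $(0,0)$ and $\Gamma_0\le1/2$, so (4.10) holds.

The map $u\mapsto u-f'(u)$ is nondecreasing, and $f'(2b)\ge2f'(b)$. Consequently,

$$u-f'(u)-\alpha v\in[b,2b]\qquad\text{for all }u\in[b,2b],\ v\in[-\tfrac12,-\tfrac14].$$

We have $v^k=v^{k-1}+\alpha p^k$ and $2\alpha bN=8b^rN/(r-1)<1/4$. Induction now shows that $p^k,u^k\in[b,2b]$ and $-\frac12\le v^k\le-\frac12+2\alpha bk$ for $1\le k\le N$. In particular, $u^N\ge b$.

(ii) Let $\alpha=5/N$, $f(u)=-\alpha u$ and $\mathcal A=1$, and let $g$ be the indicator function of $[0,1]$. Take
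$$\mathcal D=\mathcal R=\tfrac12D_h,\qquad h(v)=v\log v+(1-v)\log(1-v),$$
with $\sigma=1/2$ and $w^0=(-4,1/2)$. The saddle-point is $(0,\alpha)$, $K^*=0$, and $\Gamma_0\le8+\log2$.

The iteration gives $u^k=u^{k-1}+\alpha-v^k$, $p^k\le-4+k\alpha$ and $h'(v^k)=h'(v^{k-1})+p^k$. For $1\le k\le N$ it follows that

$$\log v^k\le h'(v^k)\le-4k+\frac{\alpha k(k+1)}2\le-\frac{5k}4.$$

Hence $u^N=1-\sum_{k=1}^Nv^k\ge1-(e^{5/4}-1)^{-1}>1/2$. Finally, $p(u^N)=(1-\alpha)u^N\ge1/4$. □

For the instance in (i), Theorem 4.1 gives $|u^N-u^*|\le18N^{-1/r}$. The two bounds agree up to an absolute factor.

## 5 Application: Regularized Multiclass Classification

### 5.1 The Problem

Let $x_1,\dots,x_m\in\mathbb R^n$ be feature vectors, with labels encoded by standard basis vectors $y_1,\dots,y_m\in\mathbb R^q$. Let $\Delta$ be the unit simplex of $\mathbb R^q$, $h(\xi)=\sum_j\xi_j\log\xi_j$, and $\mathsf D\in\mathbb R^{(n-1)\times n}$ the forward difference matrix. For $\mu_1,\mu_2>0$, $\eta\ge0$ and $b_i\in\mathbb R^q$, consider

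$$\min_{U\in\mathbb R^{n\times q}}\ \frac{\mu_2}2\|U\|^2+\mu_1\|\mathsf DU\|_1+\frac1m\sum_{i=1}^m\max_{\xi\in\Delta}\big\{\langle\xi-y_i,U^Tx_i\rangle+\langle b_i,\xi\rangle-\eta h(\xi)\big\},$$

where $\|\cdot\|_1$ is the entrywise $\ell_1$-norm. The choice $\eta=1$, $b_i=0$ gives the multinomial logistic regression model of [5, Section 5]. The choice $\eta=0$, $b_i=\mathbf 1-y_i$ gives the multiclass hinge loss of [6], for which dual solutions may lie on the boundary of the simplex.

This problem is an instance of (M) with dual variable $v=(V,Z)$ in $S=\Delta^m\times[-1,1]^{(n-1)\times q}$ and

$$f(U)=\frac{\mu_2}2\|U\|^2-\frac1m\sum_i\langle x_iy_i^T,U\rangle,\qquad\mathcal Av=\frac1m\sum_ix_iV_i^T+\mu_1\mathsf D^TZ.$$

On $S$ we set $g(v)=\frac1m\sum_i(\eta h(V_i)-\langle b_i,V_i\rangle)$, and $g=\infty$ elsewhere. We use the distance

$$\mathcal D(v,v')=\mathcal R(v,v')=\sum_iD_h(V_i,V_i')+\tfrac12\|Z-Z'\|^2.$$

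It satisfies Assumptions A and B. For $q\ge2$ it violates (4.14), so [5, Theorem 4.2(iii)] does not apply.

### 5.2 Guarantees for the Main Sequence

**Proposition 5.1.** *Apply NEPAPC to this problem with $\tau\le1/\mu_2$ and $\sigma\tau\|\mathcal A\|^2<1$.*

*(i) For every $\eta\ge0$, the main sequence converges to a saddle-point, $\|U^N-U^*\|^2\le576\,\Gamma_0/(\mu_2N)$, and $K^*-d(v^N)=o(1/N)$.*

*(ii) If $\eta>0$, the convergence is R-linear, with constants that depend on the data and the initial point.*

*Proof.* Item (i) follows from Theorem 4.3(iii) and Corollary 4.1.

For (ii) we use an error-bound argument of the kind applied to the Euclidean PAPC in [13]. Let $w^*$ be the limit of the sequence, and let $c_1,c_2,c_3$ denote constants independent of $k$.

Each $V_i^*$ maximizes a linear function minus $\eta h$ over $\Delta$, so its entries are positive. The entries of $V^k$ are therefore bounded away from zero. Since $D_h(\xi,\xi')\le\sum_j(\xi_j-\xi_j')^2/\xi_j'$, we get

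$$\Gamma_k\le c_1\big(a_k+\|V^k-V^*\|^2+\|Z^k-Z^*\|^2\big).$$

The matrix $\mathsf D^T$ is injective, so Lemma 4.1(iv) gives

$$\|Z^k-Z^*\|^2\le c_2\big(a_{k-1}+a_k+\|V^k-V^*\|^2\big).$$

Strong convexity of $h$ on $\Delta$ gives $G_k\ge\frac\eta{2m}\|V^k-V^*\|^2$. Moreover, $e_k\ge2\tau G_k+\tau\mu_2a_{k-1}$ by (4.2). Combining these estimates with Lemma 4.1(ii), we obtain

$$\Gamma_{k+1}\le\Gamma_k\le c_3(e_k+e_{k+1})\le2\tau c_3(\Gamma_{k-1}-\Gamma_{k+1}).$$

Thus $\Gamma_k$ tends to zero geometrically, and so does $\|w^k-w^*\|$ by (3.3). □

The preconditioned method [5, Algorithm 3] is NEPAPC after a rescaling of the dual blocks. The same proof applies to it when its dual step-size inequality is strict. In that case item (ii) confirms the linear convergence observed numerically in [5, Section 5.3].
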